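\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\numberwithin{equation}{section}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\diff}{\,\mathrm{d}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Private Interview Costs in the Secretary Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the secretary problem in which each of $N$ applicants decides whether to attend a costly interview, and the administrator commits to acceptance probabilities that depend on attendance and relative ranks. Li and Toda solved this game for a common known cost. We let the costs be private, i.i.d., and independent of ability, with any distribution $F$ whose support starts at some $c\in[0,1)$. The optimal probability of hiring the best applicant is asymptotic to $v(N)/(N\Gamma(1-c))$, where $v$ solves an explicit first-order differential equation. A nondecreasing sequence of offers fixed in advance is asymptotically optimal. The success probability stays bounded away from zero if and only if $\int_0^1\log F(p)\diff p>-\infty$. Observing each cost on arrival raises it asymptotically by a factor of at most $\e^{1-c}$, and this constant is best possible. For an arbitrary profile of known costs, we solve the problem exactly for every $N$.
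\end{abstract}

\section{Introduction}

How should an employer search for the best candidate when it does not know how reluctant each candidate is to be evaluated? In the classical \emph{secretary problem} the question does not arise. An administrator sees $N$ applicants in random order, can rank those seen so far, and must accept or reject each on the spot. Using roughly the first $N/\e$ applicants only as a benchmark, the administrator hires the best with probability about $1/\e$; see \citet{Freeman1983} and \citet{Ferguson1989}. If interviews are costly to applicants, however, nobody volunteers to be part of the benchmark.

\citet{LiToda2022} model this difficulty as a game. Each applicant sees the earlier performances and can pay a cost $c\in[0,1)$, measured in units of the job value, to reveal their ability. The administrator pays for attendance by promising a chance of being hired. Li and Toda prove that \emph{full learning} is optimal: every applicant who is the best so far is induced to attend. The resulting success probability satisfies
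\begin{equation}
\pi_N^*\sim\frac{\e^{c-1}}{\Gamma(2-c)}N^{-c}.\label{eq:LT}
\end{equation}
Their theorem requires all applicants to have the same known cost. They show in their Section 4 that it can fail otherwise, and they leave two cases open: unequal known costs, and independent costs of which only the distribution is known. In the second case they anticipate that the optimal strategy may depend on the history in a complicated way.

In this paper we treat both cases. Throughout, costs are independent of abilities and the administrator's strategy is ordinal, meaning that it uses only attendance and relative ranks. (Numerical values do not help in the worst case over abilities; see Proposition \ref{prop:cardinal}.) For known costs, Theorem \ref{thm:bellman} gives an optimal strategy for every $N$. Our main result, Theorem \ref{thm:main}, concerns private i.i.d.\ costs with an arbitrary distribution function $F$ whose support starts at $c<1$. It states that
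\begin{equation*}
\pi_N^*\sim\frac{v(N)}{N\,\Gamma(1-c)},\quad\text{where}\quad
v'(s)=\max_{0\le p\le1}\frac{F(p)\,(p+(1-p)v(s))}{1+sF(p)},\quad v(0)=0.
\end{equation*}
No regularity of $F$ is needed, and \eqref{eq:LT} is the special case of a point mass. History dependence does pay at finite $N$, already for $N=4$, and we do not determine the exact optimum for general $F$ and $N$. But the gain is asymptotically negligible: the formula is attained by announcing probabilities $p_1\le\dots\le p_N$ and accepting applicant $n$ with probability $p_n$ if they beat all earlier performances.

Dispersion in costs changes the welfare conclusion of \eqref{eq:LT}, under which any positive cost drives the success probability to zero. We show that the limit of $\pi_N^*$ is positive exactly when $\int_0^1\log F(p)\diff p>-\infty$ (Theorem \ref{thm:rate}). For example, with costs uniform on $[0,1]$, full learning succeeds with probability $1/N$, whereas $\pi_N^*$ tends to approximately $0.099$. We also measure what the administrator loses because costs are private. Seeing each cost on arrival multiplies the success probability asymptotically by at most $\e^{1-c}$, and no smaller constant works for all $F$ with lowest cost $c$ (Theorem \ref{thm:observe}).

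\subsection{Related literature}

The closest work is \citet{LiToda2022}. We take from them the game, the use of acceptance probability as payment for attendance, and the appeal to the Gauss product for the gamma function. In their full learning equilibrium the administrator knows how many applicants the current leader has beaten. With private costs this number is hidden, because an absence may reflect either low ability or high cost.

Interview costs borne by the administrator are studied by \citet{BG1978} and \citet{Lorenzen1981}. \citet{BJS2014} consider the incentives of applicants by requiring equal hiring probabilities across interview slots. In \citet{Smith1975} applicants may decline the job, and in \citet{Ramsey2016} they may be unavailable for observation. Availability is exogenous in these two papers, whereas here the administrator buys it at the risk of ending the search.

Two of our techniques are standard. Approximating the Bellman equation of a secretary problem by a differential equation goes back at least to \citet{Mucci1973}; see \citet{Bayon2022} for a general treatment. Our state has an unobserved second coordinate and our value may tend to zero, so we prove the required estimates directly. The reduction from numerical to ordinal strategies is due to \citet{MSM1985}, and the proof of Proposition \ref{prop:cardinal} adapts its use by \citet{Correa2019}.

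\section{Model}

Apart from the costs, the game is that of \citet{LiToda2022}.

\paragraph{Agents}
An administrator meets applicants $n=1,\dots,N$ in turn. Applicant $n$ has ability $\theta_n>0$ and cost $c_n\ge0$. The abilities are distinct and all $N!$ rankings are equally likely. The costs are independent of each other and of the abilities, and $c_n$ has distribution function $F_n$. Except in Theorem \ref{thm:bellman} and Proposition \ref{prop:cardinal}, we assume
\begin{equation}
F_n=F\ \text{ for all $n$},\qquad c:=\inf\{p:F(p)>0\}<1,\label{eq:iid}
\end{equation}
where $F$ does not depend on $N$. We write $Q(x)=\inf\{p:F(p)\ge x\}$.

\paragraph{Actions}
Applicant $n$ attends ($a_n=1$) or stays away ($a_n=0$), which produces the output $y_n=a_n\theta_n$. The administrator then accepts ($d_n=1$) or rejects ($d_n=0$). Acceptance ends the game and rejection is final.

\paragraph{Payoffs}
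Applicant $n$ receives $a_n(d_n-c_n)$. The administrator receives $1$ if the accepted applicant is the ablest of all $N$, and $0$ otherwise. Everyone maximizes expected payoff.

\paragraph{Information}
Applicant $n$ knows $\theta_n$, $c_n$, and $y_1,\dots,y_{n-1}$. The administrator knows the $F_n$ and sees only outputs.

\paragraph{Strategies}
The administrator commits to functions $\sigma_n:\mathbb R_+^n\to[0,1]$ and accepts applicant $n$ with probability $\sigma_n(y_1,\dots,y_n)$. We call $\sigma_n(y_1,\dots,y_{n-1},\theta_n)$ the \emph{offer} to applicant $n$. Applicants best respond and attend when indifferent, so $a_n=1$ if and only if the offer is at least $c_n$.

A strategy is \emph{ordinal} if $\sigma_n(g(y_1),\dots,g(y_n))=\sigma_n(y_1,\dots,y_n)$ for every strictly increasing $g:\mathbb R_+\to\mathbb R_+$ with $g(0)=0$. This makes explicit the convention, also followed by Li and Toda, that the administrator has beliefs about ranks only. An ordinal strategy may depend on the whole pattern of attendance and ranks, may reward applicants who are not the best so far, and may accept absent applicants. Let $\pi_N(\sigma)$ be the success probability of an ordinal strategy $\sigma$, and let $\pi_N^*$ be its supremum over all such strategies.

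\section{Partial learning}\label{sec:partial}

In this section we construct a strategy that learns only about applicants whose costs are low enough.

\begin{defn}
The \emph{schedule} $(p_1,\dots,p_N)\in[0,1]^N$ is the ordinal strategy with $\sigma_n=p_n$ if $y_n>\max\{0,y_1,\dots,y_{n-1}\}$ and $\sigma_n=0$ otherwise.
\end{defn}

Under a schedule, let $B_n$ be the indicator of $c_n\le p_n$. An applicant with $B_n=0$ stays away, and one with $B_n=1$ attends whenever they can beat the earlier outputs. By induction, $\max_{k\le n}y_k=\max_{k\le n}B_k\theta_k$. Hence the following lemma applies to schedules. We allow random offers for later use.

\begin{lem}\label{lem:formula}
Let $(B_n,p_n)_{n=1}^N$ be a random sequence in $\{0,1\}\times[0,1]$ that is independent of the abilities, and let $m_n=\sum_{k\le n}B_k$. Suppose that applicant $n$, if reached, is accepted with probability $p_n$ when $B_n=1$ and $\theta_n>B_k\theta_k$ for all $k<n$, and is rejected otherwise. Then the success probability is
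\begin{equation}
\frac1N\E\left[\sum_{n=1}^NB_np_n\prod_{j<n}\left(1-\frac{B_jp_j}{m_{j-1}+1}\right)\right].\label{eq:formula}
\end{equation}
\end{lem}

\begin{proof}
Condition on the sequence. The event that $n$ is the best of all has probability $1/N$ and is independent of the ranking of the first $n-1$ applicants. Among the applicants with $B_j=1$, the $i$-th beats all their predecessors with probability $1/i$, independently over $i$. The product in \eqref{eq:formula} is therefore the probability of reaching $n$.
\end{proof}

The following calculation motivates our choice of schedule and is not used in the proofs. Let $W(T,M)$ be $N$ times the continuation value when $T$ applicants remain and about $M$ earlier ones had $B_j=1$. With offer $p$ and $q=F(p)$, formula \eqref{eq:formula} suggests $W(T,M)\approx\max_p\{pq+(1-pq/M)W(T-1,M+q)\}$. Substituting $W=Mv(T/M)$ and keeping first-order terms leads to
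\begin{equation}
v'(s)=H(s,v(s)),\quad v(0)=0,\qquad H(s,z):=\max_{0\le p\le1}\frac{F(p)\,(p+(1-p)z)}{1+sF(p)}.\label{eq:ode}
\end{equation}
Since $F$ is upper semicontinuous, the set of maximizers is nonempty and compact for $s,z\ge0$. Let $p^*(s)$ be the largest maximizer at $z=v(s)$, and let $\rho(s)=sv'(s)/v(s)$. Longer proofs are collected in Appendix \ref{sec:proof}.

\begin{prop}\label{prop:ode}
Under \eqref{eq:iid}, equation \eqref{eq:ode} has a unique $C^1$ solution on $[0,\infty)$. Moreover:
\begin{enumerate}
\item $v$ is concave, $v'>0$, and $v(s)\ge\log(1+F(1)s)$;
\item $(1+s)v'(s)$ is nondecreasing and is at most $\max\{1,v(s)\}$;
\item as $s\to\infty$, we have $\rho(s)\to1-c$, $p^*(s)\to c$, and $sF(p^*(s))\to\infty$;
\item $p^*$ is nonincreasing.
\end{enumerate}
\end{prop}

We record two consequences. Integrating $(\log v)'=\rho(s)/s$ gives
\begin{equation}
v(s)=s^{1-c+o(1)},\qquad \frac{v(t)}{v(s)}\to\lambda^{1-c}\quad\text{if $s\to\infty$ and $t/s\to\lambda\in(0,\infty)$}.\label{eq:rv}
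\end{equation}
Since $q/(1+sq)$ increases with $q$, equation \eqref{eq:ode} gives
\begin{equation}
q\,(p+(1-p)v(s))\le(1+sq)v'(s)\quad\text{for $0\le p\le1$, $0\le q\le F(p)$},\label{eq:hjb}
\end{equation}
with equality at $p=p^*(s)$, $q=F(p)$.

We can now define our schedule, which we denote by $\sigma^\circ$. Set $M_0=1$ and, for $n=1,\dots,N$,
\begin{equation}
s_n=\frac{N-n+1}{M_{n-1}},\qquad p_n=p^*(s_n),\qquad q_n=F(p_n),\qquad M_n=M_{n-1}+q_n.\label{eq:schedule}
\end{equation}
Because $s_n$ decreases, we have $p_1\le\dots\le p_N$.

\section{Optimality of partial learning}\label{sec:optimal}

To bound the performance of arbitrary ordinal strategies, we use a dynamic program with a two-dimensional state. For integers $m\ge0$, let $V_N(m)=0$ and
\begin{multline}
V_{n-1}(m)=\max_{\substack{0\le p\le1\\0\le q\le F_n(p)}}\Big\{q\Big[p+\Big(1-\frac{p}{m+1}\Big)V_n(m+1)\Big]\\+(1-q)\max\{1,V_n(m)\}\Big\}.\label{eq:bellman}
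\end{multline}
The state $m$ counts the applicants whose cost was at most the highest offer available to them at any rank. Whether an applicant is counted does not depend on their own ability, and the rank carrying the highest offer occurs with probability at least $1/(m+1)$. These two facts allow us to dispense with the administrator's beliefs.

\begin{thm}\label{thm:bellman}
For any $F_1,\dots,F_N$, we have $\pi_N^*\le V_0(0)/N$. If the costs are known constants, then equality holds and $V_{n-1}(m)$ is the largest of
\begin{equation}
1,\qquad V_n(m),\qquad p+\Big(1-\frac p{m+1}\Big)V_n(m+1)\ \text{ for }p\in\{c_n,1\},\label{eq:known}
\end{equation}
where the last option is available only if $c_n\le1$. In that case an optimal ordinal strategy starts from $m=0$ and follows a maximizing option at each $n$. The three options are, respectively:
\begin{enumerate}
\item accept applicant $n$ regardless of output;
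\item reject applicant $n$ regardless of output;
\item test applicant $n$, that is, accept with probability $p$ if $y_n$ is positive and exceeds the outputs of all previously tested applicants, reject otherwise, and increase $m$ by one.
\end{enumerate}
\end{thm}

With known costs, the set of tested applicants can thus be fixed in advance. With private costs, reacting to the history can be strictly better than any schedule.

\begin{exmp}
Let $N=4$ and let costs be uniform on $[0,1]$. Then $V_3(m)=1$, $V_2(m)=2-1/(m+1)$, and
\begin{gather*}
V_1(0)=1+\max_p\frac{p(1-p)}2=\frac98,\qquad V_1(1)=\frac32+\max_p\frac{p(1+p)}6=\frac{11}6,\\
V_0(0)=\frac98+\max_pp\Big(\frac{17}{24}-\frac{5p}6\Big).
\end{gather*}
The unique maximizers are $1/2$, $1$, and $17/40$. The administrator sees whether applicant 1 attends. By Lemma \ref{lem:formula}, the bound $V_0(0)/4$ is attained by $p_1=17/40$, $p_3=p_4=1$, and $p_2=1$ or $1/2$ according as applicant 1 attended or not. Both cases are reached with positive probability, so no schedule is optimal.
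\end{exmp}

Our main theorem shows that such gains vanish, in relative terms, as $N$ grows.

\begin{thm}\label{thm:main}
Assume \eqref{eq:iid}, and let $v$ solve \eqref{eq:ode}. Then $\pi_N^*\le(1+v(N))/N$ for every $N$, and
\begin{equation}
\lim_{N\to\infty}\frac{N\pi_N^*}{v(N)}=\lim_{N\to\infty}\frac{N\pi_N(\sigma^\circ)}{v(N)}=\frac1{\Gamma(1-c)}.\label{eq:main}
\end{equation}
In particular, the nondecreasing schedule \eqref{eq:schedule} is asymptotically optimal among all ordinal strategies.
\end{thm}

If $F$ is the point mass at $c$, then $v(s)=\log(1+s)$ for $s\le\e-1$ and $v(s)=[((1+s)/\e)^{1-c}-c]/(1-c)$ afterwards, so \eqref{eq:main} becomes \eqref{eq:LT}. The schedule offers $c$ for $n<(N+1)/\e$ and $1$ from then on. Up to a bounded shift of the threshold, this is the strategy of Li and Toda.

The restriction to ordinal strategies is harmless for an administrator who wants a guarantee for every set of abilities.

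\begin{prop}\label{prop:cardinal}
Let $F_1,\dots,F_N$ be arbitrary. For every strategy $\sigma$, ordinal or not, and every $\epsilon>0$, there are $N$ distinct abilities such that $\sigma$ succeeds with probability at most $\pi_N^*+\epsilon$ when they arrive in uniformly random order.
\end{prop}

\section{Asymptotic behavior}

We now express the order of $\pi_N^*$ directly in terms of $F$. For $x>0$, let
\begin{equation*}
\phi(x)=\min_{0\le p\le1}\left\{p+\frac{x}{F(p)}\right\},
\end{equation*}
with $x/0=\infty$. The first term reflects the risk of stopping at a new leader, and the second the time spent waiting for one.

\begin{thm}\label{thm:rate}
Under \eqref{eq:iid}, there is $K\in(0,\infty)$, depending on $F$, such that
\begin{equation}
\pi_N^*\sim K\exp\left(-\int_{1/N}^1\frac{\phi(x)}x\diff x\right)=N^{-c+o(1)}.\label{eq:rate}
\end{equation}
The sequence $N^c\pi_N^*$ has a finite limit, which is positive if and only if $\int_c^1\log F(p)\diff p>-\infty$. In particular, $\lim_{N\to\infty}\pi_N^*>0$ if and only if $\int_0^1\log F(p)\diff p>-\infty$.
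\end{thm}

The exponent therefore depends only on the lowest cost. Arbitrarily low costs are not enough for a positive limit if they are too rare. For $F(p)=\e^{-1/p}$ and large $\ell=\log(1/x)$, we have $1/\ell\le\phi(x)\le1/(\ell-2\log\ell)+1/\ell^2$, so $\pi_N^*$ is asymptotic to a constant multiple of $1/\log N$. For uniform costs, the limit can be found in closed form.

\begin{prop}\label{prop:uniform}
Let costs be i.i.d.\ uniform on $[0,1]$. Let $r_0>1$ solve $r_0^2(2\log r_0-1)=1$, and let $Z$ solve Bessel's equation $rZ''+Z'+rZ=0$ with $Z(r_0)=1$ and $Z'(r_0)=-1/r_0$. If $r_1$ is the first zero of $Z$ beyond $r_0$, then $\pi_N^*\to1/r_1^2$.
\end{prop}

Numerically, $r_0\approx1.895$, $r_1\approx3.18$, and $1/r_1^2\approx0.099$.

Finally, suppose that the administrator sees each cost before making the offer. Formally, let $c_n=Q(U_n)$ with $U_n$ i.i.d.\ uniform on $(0,1)$ and independent of the abilities, and let the ordinal rule $\sigma_n$ also depend measurably on $U_1,\dots,U_n$, which are public when applicant $n$ arrives. (Seeing $U_n$ rather than $c_n$ only allows randomization at atoms of $F$.) Let $\hat\pi_N$ be the supremum of the success probability in this game.

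\begin{thm}\label{thm:observe}
Under \eqref{eq:iid}, we have $\limsup_{N\to\infty}\hat\pi_N/\pi_N^*\le\e^{1-c}$. For every $c\in[0,1)$ and $\epsilon>0$, some $F$ with support $[c,1]$ satisfies $\liminf_{N\to\infty}\hat\pi_N/\pi_N^*\ge\e^{1-c}-\epsilon$.
\end{thm}

\appendix

\section{Proofs}\label{sec:proof}

\subsection{Proof of Proposition \ref{prop:ode}}

The functions maximized in \eqref{eq:ode} are $1$-Lipschitz in $z$ and locally Lipschitz in $(s,z)$, uniformly in $p$. The same is true of $H$, which we extend by $H(s,z)=H(s,0)$ for $z<0$. Hence there is a unique global $C^1$ solution, and $v'$ is locally Lipschitz. Taking $p=1$ gives $v'\ge F(1)/(1+sF(1))>0$, which yields the logarithmic bound. It also shows that every maximizer has $F(p)>0$, and so $p\ge c$.

Let $v'$ be differentiable at $s>0$, and put $p=p^*(s)$, $q=F(p)$. The function $t\mapsto v'(t)-q(p+(1-p)v(t))/(1+tq)$ is nonnegative and vanishes at $s$, so its derivative vanishes there. This gives
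\begin{equation}
v''(s)=-\frac{pq}{1+sq}\,v'(s)\in\left[-\frac{v'(s)}{1+s},\,0\right].\label{eq:second}
\end{equation}
As this holds almost everywhere, $v'$ is nonincreasing and $(1+s)v'$ is nondecreasing. The upper bound in (ii) follows from $F/(1+sF)\le1/(1+s)$.

For (iii), write
\begin{equation*}
\rho(s)=\max_{0\le p\le1}\ \frac{sF(p)}{1+sF(p)}\cdot\left(1-p+\frac p{v(s)}\right).
\end{equation*}
Fixing $p\in(c,1]$ and then letting $p\downarrow c$ gives $\liminf\rho\ge1-c>0$. At $p^*(s)$ the first factor is at most $1$ and the second is at most $1-c+1/v(s)$. Since $v(s)\to\infty$, the factors must tend to $1$ and $1-c$. This proves all three limits.

For (iv), if $v(s)\le1$, then $p=1$ maximizes both $F(p)/(1+sF(p))$ and $p+(1-p)v(s)$, so $p^*(s)=1$. Suppose $v(s)>1$. For $F(p)>0$ we have
\begin{equation}
p(v-1)+v'/F(p)\ge v-sv',\label{eq:dual}
\end{equation}
with equality exactly at the maximizers. These are therefore the minimizers of $p+x/F(p)$, where $x=v'/(v-1)$ is strictly decreasing in $s$. Let $p_1,p_2$ be minimizers for $x_1>x_2$. Adding the two optimality inequalities gives $F(p_1)\ge F(p_2)$. Then $p_2+x_2/F(p_2)\le p_1+x_2/F(p_1)$ gives $p_2\le p_1$. \hfill\qedsymbol

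\subsection{Proof of Theorem \ref{thm:bellman}}\label{sec:pfbellman}

Fix an ordinal strategy. Since $\sigma_n$ depends only on outputs, we may define $y_1,\dots,y_N$ as though the game never ended. Let $\xi_1,\dots,\xi_N$ be uniform on $(0,1)$ and independent of each other and of everything else. The accepted applicant $\tau$ is the first $n$ with $\xi_n<\sigma_n(y_1,\dots,y_n)$, and $\tau=\infty$ if there is none.

The earlier positive outputs divide $(0,\infty)$ into finitely many open intervals, on each of which $\sigma_n(y_1,\dots,y_{n-1},\cdot)$ is constant. Let $b_n$ be the largest of these constants. Call applicant $n$ \emph{marked} if $c_n\le b_n$. Let $A_n$ be the set of marked applicants among the first $n$, and let $m_n=|A_n|$. Let $\mathcal G_n$ be generated by $(c_k,\xi_k)_{k\le n}$, the set $A_n$, and the ranking of its members by ability.

Every applicant who attends is marked. By induction, $\mathcal G_{n-1}$ determines who attended before $n$ and how they rank. Thus it determines $b_n$ and the event $\{\tau\ge n\}$. Let $J_n$ be the number of members of $A_{n-1}$ who are abler than $n$.

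\begin{lem}\label{lem:uniform}
Given $\mathcal G_{n-1}$, the variable $J_n$ is uniform on $\{0,\dots,m_{n-1}\}$ and independent of $(c_n,\xi_n)$.
\end{lem}

\begin{proof}
Condition on all costs and all $\xi_k$, and fix $A\subset\{1,\dots,n-1\}$. If $A_{k-1}=A\cap\{1,\dots,k-1\}$, then the ranking of this set determines whether $k$ is marked. By induction on $k$, the event $\{A_{n-1}=A\}$ depends on the abilities only through the ranking of $A$. Given that ranking, the $|A|+1$ positions of applicant $n$ relative to $A$ are equally likely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bellman}]
Given $\mathcal G_{n-1}$ and $c_n$, the acceptance probability $\sigma_n(y_1,\dots,y_n)$ is a function of $J_n$. Denote its values by $\alpha_0,\dots,\alpha_m$, where $m=m_{n-1}$. The event that $n$ is the best of all has probability $1/N$, implies $J_n=0$, and is independent of $(\mathcal G_{n-1},c_n,\xi_n)$. Therefore
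\begin{equation}
N\Pr(\tau=n,\ n\text{ is best})=\E[1_{\{\tau\ge n\}}\alpha_0].\label{eq:reward}
\end{equation}
On $\{\tau\ge n\}$, consider $X:=\alpha_0+\E[1_{\{\tau>n\}}V_n(m_n)\mid\mathcal G_{n-1},c_n]$.

If $n$ is unmarked, they stay away whatever their ability, so all $\alpha_j$ are equal. Then $X=\alpha_0+(1-\alpha_0)V_n(m)\le\max\{1,V_n(m)\}$.

If $n$ is marked, let $\beta=\max_j\alpha_j$. Each interval cut out by the earlier outputs contains at least one of the $m+1$ positions. In an interval with offer $b_n$ the applicant attends, so $\beta\ge b_n\ge c_n$. By Lemma \ref{lem:uniform}, the game ends at $n$ with conditional probability at least $\beta/(m+1)$. Since $\alpha_0\le\beta$ and $V_n\ge0$,
\begin{equation*}
X\le\beta+\Big(1-\frac\beta{m+1}\Big)V_n(m+1).
\end{equation*}

Now average over $c_n$, given $\mathcal G_{n-1}$. Let $q$ be the probability that $n$ is marked, and let $p$ be the mean of $\beta$ given that $n$ is marked (take $p=1$ if $q=0$). Then $p\ge b_n$, so
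\begin{equation}
q=F_n(b_n)\le F_n(p).\label{eq:feasible}
\end{equation}
By \eqref{eq:bellman}, $\E[X\mid\mathcal G_{n-1}]\le V_{n-1}(m)$ on $\{\tau\ge n\}$. Together with \eqref{eq:reward}, this gives
\begin{equation*}
N\Pr(\tau=n,\ n\text{ is best})+\E[1_{\{\tau>n\}}V_n(m_n)]\le\E[1_{\{\tau>n-1\}}V_{n-1}(m_{n-1})].
\end{equation*}
Summing over $n$ yields $N\pi_N(\sigma)\le V_0(0)$.

If the costs are known, the constraint in \eqref{eq:bellman} says that $q=0$ or $p\ge c_n$. The objective is affine in each of $p$ and $q$, which gives \eqref{eq:known}. Under the stated strategy the sequence of options is deterministic, and a tested applicant attends whenever they are abler than all those tested earlier. As in Lemma \ref{lem:formula}, once reached, a test contributes $p/N$ to the success probability and lets the game continue with probability $1-p/(m+1)$. Unconditional acceptance contributes $1/N$, and rejection contributes nothing. By backward induction the strategy attains $V_0(0)/N$.
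\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $S_m(p)=\prod_{i=1}^m(1-p/i)$, with $S_0(p)=1$. As in \citet{LiToda2022}, the Gauss product formula for the gamma function gives
\begin{equation}
\lim_{m\to\infty}m^cS_m(c)=1/\Gamma(1-c).\label{eq:gauss}
\end{equation}
We use two lemmas for the upper bound and one for the lower bound.

\begin{lem}\label{lem:super}
For all $n$ and $m$, we have $V_n(m)\le1+(m+1)\,v\big(\frac{N-n}{m+1}\big)$.
\end{lem}

\begin{proof}
The claim holds for $n=N$. Assume it for $n$. Put $T=N-n+1$, $M=m+1$, $s=T/M$, and write $v,v'$ for the values at $s$. Let $\Phi=1+Mv$ and $\Delta=v-(1+s)v'$. Proposition \ref{prop:ode}(ii) gives $\Delta\ge-1$. Bounding the concave function $v$ by its tangent at $s$, we obtain
\begin{align*}
V_n(m+1)&\le1+(M+1)\,v\Big(\frac{T-1}{M+1}\Big)\le\Phi+\Delta,\\
\max\{1,V_n(m)\}&\le1+M\,v\Big(\frac{T-1}M\Big)\le\Phi-v'.
\end{align*}
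The objective in \eqref{eq:bellman} is therefore at most
\begin{multline*}
q\Big[p+\Big(1-\frac pM\Big)(\Phi+\Delta)\Big]+(1-q)(\Phi-v')\\
=\Phi+\big[q(p+(1-p)v)-(1+sq)v'\big]-\frac{pq}M(1+\Delta),
\end{multline*}
which is at most $\Phi$ by \eqref{eq:hjb}.
\end{proof}

\begin{lem}\label{lem:upper}
We have $\limsup_{N\to\infty}V_0(0)/v(N)\le1/\Gamma(1-c)$.
\end{lem}

\begin{proof}
Fix an integer $L\ge1$. For $0\le m\le L$, put
\begin{equation*}
\Psi(m)=1+L-m+\frac{S_L(c)}{S_m(c)}(L+1)\,v\Big(\frac N{L+1}\Big).
\end{equation*}
We claim that $V_n(m)\le\Psi(m)$ for all $n$. For $m=L$ this follows from Lemma \ref{lem:super}. For $m<L$ it follows by backward induction on $n$. Indeed, $\Psi(m)\ge1$, and $q>0$ in \eqref{eq:bellman} forces $p\in[c,1]$, in which case $p+(1-p/(m+1))\Psi(m+1)\le\Psi(m)$. By \eqref{eq:rv}, $\Psi(0)/v(N)\to S_L(c)(L+1)^c$. Now let $L\to\infty$ and use \eqref{eq:gauss}.
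\end{proof}

For the schedule \eqref{eq:schedule}, define
\begin{equation*}
R_k=\sum_{n=k+1}^Np_nq_n\prod_{k<j<n}\Big(1-\frac{p_jq_j}{M_{j-1}}\Big),\qquad W_k=M_k\,v\Big(\frac{N-k}{M_k}\Big).
\end{equation*}
Suppose $M_k\ge L\ge2$. For $j>k$ and $a>0$ we have $q_j/M_{j-1}^a\le\int_{M_{j-1}}^{M_j}(t-1)^{-a}\diff t$. Since $M_N\le N+1$,
\begin{equation}
\sum_{j>k}\frac{q_j}{M_{j-1}^2}\le\frac1{L-1},\qquad\sum_{j>k}\frac{q_j}{M_{j-1}}\le\log N.\label{eq:sums}
\end{equation}

\begin{lem}\label{lem:sub}
If $M_k\ge L\ge2$, then $R_k\ge\big(1-\frac1{L-1}\big)W_k-\log N$.
\end{lem}

\begin{proof}
Fix $n$ and abbreviate $M=M_{n-1}$, $T=N-n+1$, $s=s_n$, $p=p_n$, $q=q_n$, and $t=(T-1)/(M+q)$. Then $(M+q)(s-t)=1+sq$. Because $T\ge1$ and $q\le1$,
\begin{equation*}
\frac{1+s}{1+t}=\frac{M+q}M\cdot\frac{T+M}{T+M+q-1}\le1+\frac1M.
\end{equation*}
Proposition \ref{prop:ode}(ii) thus gives $v'(t)\le(1+1/M)v'(s)$. By concavity, $v(t)\ge v(s)-v'(t)(s-t)$. Using equality in \eqref{eq:hjb} and writing $v=v(s)$, we get
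\begin{equation*}
(M+q)v-\Big(1+\frac1M\Big)q(p+(1-p)v)\le W_n\le(M+q)v.
\end{equation*}
Apply the lower bound to $W_n$ and the upper bound to $(pq/M)W_n$. This yields
\begin{align*}
pq+\Big(1-\frac{pq}M\Big)W_n&\ge Mv-\frac qM\big(p+(1-p+pq)v\big)\\
&\ge\Big(1-\frac q{M^2}\Big)W_{n-1}-\frac qM.
\end{align*}
Since $R_{n-1}=pq+(1-pq/M)R_n$ and $R_N=W_N=0$, backward induction gives
\begin{equation*}
R_k\ge W_k\prod_{j>k}\Big(1-\frac{q_j}{M_{j-1}^2}\Big)-\sum_{j>k}\frac{q_j}{M_{j-1}}.
\end{equation*}
The claim follows from \eqref{eq:sums}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:bellman} and Lemmas \ref{lem:super} and \ref{lem:upper} give both upper bounds. It remains to bound $\pi_N(\sigma^\circ)$ from below. We use \eqref{eq:formula}, in which the $B_n$ are now independent Bernoulli variables with means $q_n$, so that $\E[m_n]=M_n-1$. Fix an integer $L$ so large that $D:=L^{2/3}+2\le L/2$. Let $k$ be the first index with $M_k\ge L$.

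We first show that $k$ exists for large $N$, that $k=o(N)$, and that $p_k\to c$. If $n\le N/2$ and $M_{n-1}<L$, then $N/(2L)\le s_n\le N$. Hence $q_n\ge\omega_N/N$, where $\omega_N:=\inf_{s\ge N/(2L)}sF(p^*(s))$ tends to infinity by Proposition \ref{prop:ode}(iii). Thus $k\le LN/\omega_N+1=o(N)$ for large $N$, and $c\le p_k\le p^*(N/(2L))\to c$.

Next consider the first $k$ applicants. Since $L\le M_k<L+1$, the variable $m_k$ has mean in $[L-1,L)$ and variance at most $L$. So $\E[(m_k-L)^2]\le L+1$, and the event $G=\{|m_k-L|\le L^{2/3}\}$ has probability at least $1-(L+1)L^{-4/3}$. Let $L'=\lfloor L+L^{2/3}\rfloor$. As $p_j\le p_k$ for $j\le k$, on $G$ we have
\begin{equation}
\prod_{j\le k}\Big(1-\frac{B_jp_j}{m_{j-1}+1}\Big)\ge S_{L'}(p_k).\label{eq:early}
\end{equation}

For the remaining applicants, fix values of $B_1,\dots,B_k$ in $G$ and let $\E'$ denote the conditional expectation. Any sum $Y$ of independent Bernoulli variables with mean $\mu>0$ satisfies
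\begin{equation*}
\E\Big[\frac1{1+Y}\Big]=\int_0^1\E[t^Y]\diff t\le\int_0^1\e^{-(1-t)\mu}\diff t\le\frac1\mu.
\end{equation*}
For $j>k$, apply this to $Y=m_{j-1}-1$, whose conditional mean is $m_k-1+M_{j-1}-M_k\ge M_{j-1}-D$. We obtain
\begin{equation*}
\E'\Big[\frac1{m_{j-1}}\Big]\le\frac1{M_{j-1}-D}\le\frac1{M_{j-1}}+\frac{2D}{M_{j-1}^2}.
\end{equation*}
We have $\log(1-p/(m+1))\ge-p/m$ for $m\ge1$ and $p\in[0,1]$, and $B_j$ is independent of $m_{j-1}$. Jensen's inequality and \eqref{eq:sums} therefore give, for $n>k$,
\begin{align}
\E'\bigg[\prod_{k<j<n}\Big(1-\frac{B_jp_j}{m_{j-1}+1}\Big)\bigg]&\ge\exp\bigg(-\sum_{k<j<n}p_jq_j\E'\Big[\frac1{m_{j-1}}\Big]\bigg)\notag\\
&\ge\e^{-2D/(L-1)}\prod_{k<j<n}\Big(1-\frac{p_jq_j}{M_{j-1}}\Big).\label{eq:late}
\end{align}

In \eqref{eq:formula}, keep only the event $G$ and the terms with $n>k$. Since $B_n$ is independent of the earlier $B_j$, inequalities \eqref{eq:early} and \eqref{eq:late} give
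\begin{equation*}
N\pi_N(\sigma^\circ)\ge\Pr(G)\,S_{L'}(p_k)\,\e^{-2D/(L-1)}R_k.
\end{equation*}
We have $W_k\ge L\,v((N-k)/(L+1))$ and $\log N=o(v(N))$. By Lemma \ref{lem:sub} and \eqref{eq:rv},
\begin{equation*}
\liminf_{N\to\infty}\frac{N\pi_N(\sigma^\circ)}{v(N)}\ge\Big(1-\frac{L+1}{L^{4/3}}\Big)\e^{-2D/(L-1)}\,\frac{L-2}{L-1}\cdot\frac{L\,S_{L'}(c)}{(L+1)^{1-c}}.
\end{equation*}
By \eqref{eq:gauss}, the right-hand side tends to $1/\Gamma(1-c)$ as $L\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cardinal}}

For a set $X=\{x_1<\dots<x_N\}$ of positive integers, define an ordinal strategy $\sigma^X$ as follows: replace the distinct positive outputs in a history by $x_1,x_2,\dotsc$, preserving their order, and apply $\sigma$. Let $\delta=\epsilon/(2N)$. Color $X$ by the integer parts of $\sigma^X_n/\delta$ and $F_n(\sigma^X_n)/\delta$, listed over all $n$ and the finitely many patterns of attendance and ranks. There are finitely many colors. By Ramsey's theorem \citep{Ramsey1930}, some infinite set $I$ has all its $N$-element subsets of one color. Fix such a subset $X$.

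Any set of at most $N$ elements of $I$ is an initial segment of an $N$-element subset of $I$. Hence, on histories with outputs in $X\cup\{0\}$, we have $|\sigma_n-\sigma_n^X|\le\delta$ and $|F_n(\sigma_n)-F_n(\sigma_n^X)|\le\delta$. Run both strategies on the abilities $X$, with the same order, costs, and acceptance lotteries. If the runs agree before $n$, the attendance of $n$ differs with probability at most $\delta$. If attendance agrees too, the decision differs with probability at most $\delta$. So $\sigma$ succeeds with probability at most $\pi_N(\sigma^X)+2N\delta\le\pi_N^*+\epsilon$. \hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:rate}}

Inequality \eqref{eq:dual} and its equality case hold for all $s>0$. Dividing by $v$ gives
\begin{equation*}
1-\rho(s)=\min_{0\le p\le1}\left\{p-\frac p{v(s)}+\frac{\rho(s)}{sF(p)}\right\}.
\end{equation*}
By Proposition \ref{prop:ode}, there is $\lambda>0$ with $\lambda\le\rho(s)\le1$ for all $s\ge1$. Since $\phi$ is nondecreasing,
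\begin{equation*}
|1-\rho(s)-\phi(1/s)|\le\frac1{v(s)}+\phi(1/s)-\phi(\lambda/s).
\end{equation*}
The right-hand side is integrable against $\mathrm ds/s$ on $[1,\infty)$. For the first term this follows from \eqref{eq:rv}. For the rest, note that
\begin{equation*}
\int_1^T\frac{\phi(1/s)-\phi(\lambda/s)}s\diff s=\int_\lambda^1\frac{\phi(x)}x\diff x-\int_{\lambda/T}^{1/T}\frac{\phi(x)}x\diff x\le\phi(1)\log\frac1\lambda.
\end{equation*}
Because $\log(v(N)/N)=\log v(1)-\int_1^N(1-\rho(s))\diff s/s$, Theorem \ref{thm:main} and \eqref{eq:rv} give \eqref{eq:rate}.

Since $\phi\ge c$, the sequence $N^c\pi_N^*$ converges to $K\exp(-\int_0^1(\phi(x)-c)\diff x/x)$. For $0<x\le F(1)^2$ we have
\begin{equation*}
Q(x)\le\phi(x)\le Q(\sqrt x)+\sqrt x.
\end{equation*}
The upper bound comes from $p=Q(\sqrt x)$. For the lower bound, either $F(p)\ge x$ and $p\ge Q(x)$, or else $x/F(p)>1\ge Q(x)$. The substitution $x\mapsto\sqrt x$ changes $\mathrm dx/x$ only by a constant factor. Hence the limit is positive if and only if
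\begin{equation*}
\int_0^{F(1)}\frac{Q(x)-c}x\diff x=\int_0^{F(1)}\!\!\int_c^1\frac{1_{\{F(p)<x\}}}x\diff p\diff x=\int_c^1\log\frac{F(1)}{F(p)}\diff p
\end{equation*}
is finite. This also proves the last assertion when $c=0$. When $c>0$, we have both $\pi_N^*\to0$ and $\int_0^1\log F(p)\diff p=-\infty$. \hfill\qedsymbol

\subsection{Proof of Proposition \ref{prop:uniform}}

By the proof of Proposition \ref{prop:ode}(iv), $p^*=1$ while $v\le1$. Afterwards $p^*=\min\{1,\sqrt x\}$, where $x=v'/(v-1)$ decreases from $\infty$ to $0$. Thus $v(s)=\log(1+s)$ until $x=1$, which happens when $1+s=r_0^2$.

From that point on, let $p=p^*(s)$, $g=1/p$, and $r=(v')^{-1/2}$, so that $g^2=r^2(v-1)$. As $p$ is continuous, \eqref{eq:second} holds everywhere. Equations \eqref{eq:ode} and \eqref{eq:second} read
\begin{equation*}
s+g=r^2(p+(1-p)v),\qquad\frac{\mathrm dr}{\mathrm ds}=\frac{rp}{2(s+g)}>0.
\end{equation*}
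It follows that
\begin{equation*}
2g\frac{\mathrm dg}{\mathrm ds}=1+\frac{r^2p(v-1)}{s+g}=\frac{r^2v}{s+g},\qquad\text{so}\qquad\frac{\mathrm dg}{\mathrm dr}=rv=r+\frac{g^2}r.
\end{equation*}
The solution of this Riccati equation with $g=1$ at $r=r_0$ is $-rZ'(r)/Z(r)$. It is finite on $[r_0,r_1)$ and blows up at $r_1$. Since $g$ is finite for every $s$ and tends to infinity with $s$, we have $r\to r_1$. Hence $v(N)/N\to1/r_1^2$, and Theorem \ref{thm:main} with $c=0$ completes the proof. \hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:observe}}

For $0<q\le F(1)$, let $\bar Q(q)=\int_0^1Q(uq)\diff u$ be the mean cost of the cheapest fraction $q$ of applicants. This function is continuous and nondecreasing, and $c\le\bar Q\le Q$. With $U$ uniform, let $\hat F$ be the distribution function of the variable equal to $\bar Q(U)$ if $U\le F(1)$ and to $Q(U)$ otherwise. Its support starts at $c$. For $p\in[0,1]$ and $q>0$,
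\begin{equation}
q\le\hat F(p)\iff q\le F(1)\text{ and }\bar Q(q)\le p.\label{eq:Fhat}
\end{equation}
Let $\hat H$ and $\hat v$ be defined by \eqref{eq:ode} with $\hat F$ in place of $F$.

\begin{lem}\label{lem:hat}
We have $N\hat\pi_N/\hat v(N)\to1/\Gamma(1-c)$.
\end{lem}

\begin{proof}
For the upper bound, repeat Section \ref{sec:pfbellman}, conditioning on the $U_k$ instead of the $c_k$. Now $b_n$ depends on $U_n$ as well, but marking still does not depend on the applicant's own ability. Lemma \ref{lem:uniform} and both bounds on $X$ are unchanged, and only \eqref{eq:feasible} must be replaced. A marked applicant has $Q(U_n)\le\beta\le1$, so $q\le F(1)$. The mean of $Q(U_n)$ on an event of probability $q>0$ is at least $\bar Q(q)$, so $p\ge\bar Q(q)$. By \eqref{eq:Fhat}, $q\le\hat F(p)$. Hence $N\hat\pi_N$ is at most the value $V_0(0)$ for $\hat F$, and Lemma \ref{lem:upper} applies.

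For the lower bound, let $(p_n,q_n)$ be given by \eqref{eq:schedule} for $\hat F$, and let $B_n$ indicate $U_n\le q_n$. By \eqref{eq:Fhat}, there is $\lambda_n\in[0,1]$ such that $\tilde p_n=c_n+\lambda_n(1-c_n)$ has mean $p_n$ given $B_n=1$. Accept $n$ with probability $\tilde p_n$ if $B_n=1$, $y_n>0$, and $y_n>B_ky_k$ for all $k<n$. Reject otherwise. Since $c_n\le\tilde p_n\le1$ when $B_n=1$, Lemma \ref{lem:formula} applies. Given $(B_n)$, the offers are independent, and each term of \eqref{eq:formula} is affine in each offer. The success probability thus equals that of $\sigma^\circ$ under $\hat F$, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:observe}]
By Lemma \ref{lem:hat} and Theorem \ref{thm:main}, $\hat\pi_N/\pi_N^*\sim\hat v(N)/v(N)$. Since $\hat H$ is Lipschitz in $z$, Gronwall's inequality gives the usual comparison principle: a function satisfying $f'\ge\hat H(s,f)$ that starts weakly above $\hat v$ stays so, and likewise with the inequalities reversed.

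For the upper bound, set $w(0)=0$ and
\begin{equation*}
w(s)=\exp\int_0^1\log v(s/u)\diff u\qquad(s>0).
\end{equation*}
Monotonicity and concavity give $v(s)\le v(s/u)\le v(s)/u$. So $v\le w\le\e v$, and \eqref{eq:rv} with dominated convergence gives $w(s)/v(s)\to\e^{1-c}$. We may differentiate under the integral, because the derivative of the integrand is $\rho(s/u)/s\in[0,1/s]$.

Let $p\in[0,1]$ have $q:=\hat F(p)>0$. By \eqref{eq:Fhat}, we can choose $\lambda\in[0,1]$ so that $p_u:=\lambda+(1-\lambda)Q(uq)$ has integral $p$ over $u\in(0,1)$. Then $p_u\le1$ and $uq\le F(p_u)$. Apply \eqref{eq:hjb} at $s/u$ to the pair $(p_u,uq)$, divide by $u\,v(s/u)$, and integrate:
\begin{equation*}
(1+sq)\frac{w'(s)}{w(s)}\ge q\left(1-p+\int_0^1\frac{p_u}{v(s/u)}\diff u\right).
\end{equation*}
Both $p_u$ and $1/v(s/u)$ are nondecreasing in $u$. By Chebyshev's integral inequality and then Jensen's inequality, the last integral is at least $p\int_0^1\mathrm du/v(s/u)\ge p/w(s)$. Hence $w'\ge\hat H(s,w)$, so $\hat v\le w$ and $\limsup\hat v/v\le\e^{1-c}$.

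For sharpness, take $F(p)=((p-c)/(1-c))^\gamma$ on $[c,1]$, with $\gamma>0$. Then $\bar Q-c=\frac\gamma{\gamma+1}(Q-c)$, so $\hat F=\min\{1,\kappa F\}$ with $\kappa=(1+1/\gamma)^\gamma<\e$. In particular, $1/\hat F\le1+1/(\kappa F)$. The function $h(s)=v(\kappa(s+1))$ therefore satisfies
\begin{equation*}
h'(s)=\max_{c<p\le1}\frac{p+(1-p)h(s)}{s+1+1/(\kappa F(p))}\le\hat H(s,h(s)).
\end{equation*}
Fix $s_0>0$ and let $\eta=\log(1+s_0)/v(\e(s_0+1))$. Proposition \ref{prop:ode}(i) gives $\eta\le1$ and $\eta h(s_0)\le\log(1+s_0)\le\hat v(s_0)$. Since $\eta\hat H(s,z)\le\hat H(s,\eta z)$, comparison gives $\hat v\ge\eta h$ on $[s_0,\infty)$. By \eqref{eq:rv},
\begin{equation*}
\liminf_{s\to\infty}\hat v(s)/v(s)\ge\eta\kappa^{1-c}.
\end{equation*}
Finally, $(1-p)F(p)\le1/\gamma$ on $[0,1]$, so $v'\le1/(1+s)+v/\gamma$. Hence $\log(1+s)\le v(s)\le\e^{s/\gamma}\log(1+s)$. As $\gamma\to\infty$, we get $\kappa\to\e$ and $\eta\to\log(1+s_0)/\log(1+\e(s_0+1))$. Choosing first $s_0$ and then $\gamma$ large makes $\eta\kappa^{1-c}\ge\e^{1-c}-\epsilon$.
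\end{proof}

\end{document}
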